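# Sharp Nonlinear Stability of Probabilistic Exponential Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic exponential integrators solve stiff semi-linear differential equations by Gaussian filtering, with the linear dynamics built into the prior. They are known to be L-stable, but this property only concerns problems whose nonlinear part vanishes. We determine their stability in the presence of a nonlinearity. Let $\rho$ be the Lipschitz constant of the nonlinear part divided by the decay rate of the linear part, so that the exact flow contracts for $\rho<1$. On uniform grids, the integrator with $q$ derivatives is stable for every step size if $\rho<\rho_q$ and can diverge if $\rho>\rho_q$, for an explicit algebraic number $\rho_q\sim\sqrt2\,e^{-q}$. Below this threshold it converges with order $q+1$, uniformly in stiffness and in time. We then remove the exponential loss. One additional noise term in the prior gives an integrator of order $q+1$ that is stable up to any prescribed $\rho<1$, in any norm and with arbitrary step ratios. It still uses one evaluation per step and no Jacobian of the nonlinearity.

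## 1 Introduction

Probabilistic solvers for ordinary differential equations (ODEs) return a distribution over the solution, which describes the discretization error. *ODE filters* compute this distribution by Kalman filtering with a Gauss–Markov prior [16, 19]. Their theory includes local error bounds for all orders and global bounds for the lowest order [12], convergence rates for the maximum a posteriori estimate [20], and A-stability of the extended Kalman filter [19].

For stiff semi-linear problems, Bosch, Hennig and Tronarp [4] introduced *probabilistic exponential integrators*. They proved that these methods are L-stable and that the lowest-order one reproduces the exponential trapezoidal rule. Their stability proof uses that the prior solves the linear test equation exactly. The filter never corrects its mean on that equation, so the result gives no information about the stability of the corrections. For other ODE filters, experiments show that stability on the test equation can be a poor guide to stability on stiff systems [3].

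Classical numerical analysis has a stronger notion. It asks for stability at every step size when the nonlinearity is small compared with the linear dissipation. Maset and Zennaro [14] studied this property for explicit exponential Runge–Kutta methods. For implicit–explicit multistep methods on parabolic problems, Akrivis, Crouzeix and Makridakis [1, 2] found sharp thresholds, such as $1/(2^q-1)$ for the $q$-step backward differentiation scheme. Rosales et al. [15] and Huang and Shen [11] enlarged the stability regions of such schemes with a tuning parameter.

This paper develops the corresponding theory for probabilistic exponential integrators. Their coefficients cannot be prescribed directly: they come from a covariance recursion, change at each step, and involve all past evaluations. We analyze them through spline interpolation and improve them through the choice of prior.

**Contributions.** Proposition 1 extends the equivalence result of [4] to all orders. Theorem 2 replaces L-stability by the exact nonlinear stability threshold for every order, and proves stiffness-uniform convergence below it. Theorem 3 shows that a two-scale prior brings the threshold arbitrarily close to that of the exact flow, on arbitrary grids and without loss of order. Proposition 4 shows that the accompanying growth of the error constant is unavoidable for stationary schemes with one evaluation per step.

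## 2 Semi-linear ODEs and Gaussian filtering

### 2.1 Problem class

Fix any norm on $\mathbb R^d$ and consider

$$\dot y(t)=Ly(t)+N(y(t),t),\qquad t\ge0,\qquad y(0)=y_0, \tag{1}$$

with $N$ continuous. We assume that, for some $\omega>0$ and $\rho\ge0$,

$$\|e^{Lt}\|\le e^{-\omega t},\qquad \|N(x,t)-N(x',t)\|\le\rho\,\omega\,\|x-x'\|. \tag{2}$$

For $\rho<1$, Gronwall's inequality shows that the flow contracts at rate $(1-\rho)\omega$. The example $L=-\omega$, $N=\rho\omega y$ shows that this range is maximal. There is no restriction on the size of $L$ or $\omega$, so both terms in (1) may be stiff.

We write $g(t)=N(y(t),t)$ and $M_j=\sup_{t\ge0}\|g^{(j)}(t)\|$. The grid $0=t_0<t_1<\cdots$ has steps at most $h$.

### 2.2 Gauss–Markov prior

The prior of [4] is the $q$-times integrated Ornstein–Uhlenbeck process (IOUP),

$$dY^{(i)}=Y^{(i+1)}dt\quad(0\le i<q),\qquad dY^{(q)}=LY^{(q)}dt+\kappa\,dW, \tag{3}$$

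with constant $\kappa>0$ and a standard Wiener process $W$ in $\mathbb R^d$. The initial state is deterministic. We describe it by

$$y_0=Y^{(0)}(0),\qquad z_i=Y^{(i+1)}(0)-LY^{(i)}(0),\qquad p(t)=\sum_{i<q}z_i\frac{t^i}{i!}.$$

*Exact initialization*, as used in [4], means $z_i=g^{(i)}(0)$.

### 2.3 Linearization and inference

Let $\tilde y_n$ be the predicted mean of $Y^{(0)}(t_n)$. The default linearization of [4], called EKL, replaces the Jacobian of the vector field by $L$. The Kalman update at $t_n$ therefore conditions on

$$Y^{(1)}(t_n)-LY^{(0)}(t_n)=N_n,\qquad N_n:=N(\tilde y_n,t_n), \tag{4}$$

with $N_n$ treated as a given vector.

We write $y_n(t)$ for the mean of $Y^{(0)}(t)$ after $n$ updates. Thus $y_n(t_n)$ is the filtering mean, $y_n(t)$ with $t<t_n$ is the smoothing mean, and $y_n(t_{n+1})=\tilde y_{n+1}$. Our stability and error bounds cover all three.

## 3 Nonlinear stability of probabilistic exponential integrators

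### 3.1 A two-scale prior

For $q\ge2$ and a time scale $\ell>0$, take an independent Wiener process $\widetilde W$ and modify (3) by adding

$$\kappa\,\ell^{q-1}L^{i-1}\,d\widetilde W\quad\text{to}\quad dY^{(i)},\qquad 1\le i\le q. \tag{5}$$

Then $Y^{(0)}$ is the sum of the original IOUP and a small, independent, once-integrated one. The state dimension, the transition matrix and the observation (4) are unchanged. Only the process noise covariance differs. For $q=2$, the induced model of $g$ is the local linear trend model of time series analysis [8].

For every $q\ge1$, we use $\ell=0$ to denote the original prior.

### 3.2 Equivalence to an exponential spline method

Define the scalar kernel

$$K_\ell(t,t')=\int_0^\infty\frac{(t-u)_+^{q-1}(t'-u)_+^{q-1}}{((q-1)!)^2}\,du+\ell^{2q-2}\min(t,t'),$$

omitting the second term for $\ell=0$. Let $\mathcal S_n$ be the span of $K_\ell(\cdot,t_1),\dots,K_\ell(\cdot,t_n)$. The interpolant in $\mathcal S_n$ of data $x_1,\dots,x_n$ is written

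$$S_nx=\sum_{k=1}^n w_{n,k}\,x_k,\qquad w_{n,k}(t_j)=\delta_{jk}.$$

For a function $f$, $S_nf$ interpolates the values $f(t_k)$. Vectors are treated componentwise, and $S_0=0$.

**Proposition 1 (Equivalence for all orders).** *On every grid,*

$$y_n(t)=e^{Lt}y_0+\int_0^te^{L(t-u)}s_n(u)\,du,\qquad s_n=p-S_np+\sum_{k=1}^nw_{n,k}N_k. \tag{6}$$

The proof is in Appendix A. For $\ell=0$, $s_n$ is a spline of degree $2q-1$, in line with the classical link between splines and Gaussian processes [13]. Formula (6) resembles an exponential Adams method [10], with this spline in place of a local polynomial. The weights $w_{n,k}$ do not depend on $L$.

For $q=1$, $s_n$ is piecewise linear and is constant after $t_n$. Formula (6) then gives the exponential Euler predictor and trapezoidal corrector of [4, Proposition 2].

### 3.3 The exact stability threshold of the IOUP prior

Both main theorems establish the following two estimates, for all $n\ge0$ and $0\le t\le t_{n+1}$, with a time scale $\lambda$.

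*Stability.* Let $\delta$ denote the difference between two runs on the same equation and grid, started from arbitrary initial states. Then

$$\|\delta y_n(t)-e^{Lt}\delta y_0\|\le C\,e^{-c\min(\omega,1/\lambda)t}\Big(\rho\|\delta y_0\|+\frac1\omega\sum_{i<q}\lambda^i\|\delta z_i\|\Big). \tag{S}$$

*Convergence.* With exact initialization and $g\in C^{q+1}$,

$$\|y_n(t)-y(t)\|\le C\,h^2\lambda^{q-1}\Big(M_q+\frac{M_{q+1}}{\omega}\Big). \tag{E}$$

To state the threshold, let $b_j$ be the value at $j\in\mathbb Z$ of the centered cardinal B-spline of degree $2q-1$. The Laurent polynomial $\sum_jb_j\zeta^j$ has $2q-2$ simple negative zeros, which come in reciprocal pairs [17]. Denote those in $(-1,0)$ by $-\nu_1,\dots,-\nu_{q-1}$, and put

$$\Lambda_q=\frac{2^q}{\prod_{j=1}^{q-1}(1-\nu_j)}-1,\qquad \rho_q=\frac1{\Lambda_q}. \tag{7}$$

**Theorem 2 (Exact threshold).** *Let $q\ge1$, $\ell=0$ and $t_n=nh$.*

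1. *If $\rho<\rho_q$, then (S) and (E) hold with $\lambda=h$, for every $h>0$ and every problem satisfying (2). The positive constants $C,c$ depend only on $q$ and $\rho$.*
2. *If $\rho>\rho_q$, take $d=1$, $L=-\omega$, $N(y)=-\rho\omega y$ and $y_0\ne0$. For all sufficiently large $h\omega$, the exactly initialized integrator has unbounded filtering means.*
3. *As $q\to\infty$, $\rho_q\sim\sqrt2\,e^{-q}$.*

The first values of (7) are:

| $q$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\rho_q$ | $1$ | $1/(1+2\sqrt3)\approx0.2240$ | $0.0731$ | $0.0259$ | $0.0094$ |

For $N=0$ and exact initialization, the right-hand side of (S) vanishes. This special case is the L-stability result [4, Proposition 3].

The proof is in Appendices B and C. Its main step shows that, after the initial transient, $\sum_k|w_{n,k}(t)|$ is asymptotically largest at the prediction point $t_{n+1}$, where it tends to $\Lambda_q$.

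### 3.4 Stability up to the limit of the exact flow

The threshold is small because a smooth prior extrapolates oscillating data with large weights. The two-scale prior attributes such oscillations to its rough component, which it extrapolates as a constant.

**Theorem 3 (Stability for any $\rho<1$).** *For each $q\ge2$ there is a constant $C_q$ with the following property. Let $0\le\rho<1$, $h>0$ and*

$$\ell\ge\frac{C_q\,h}{1-\rho}.$$

*For every problem satisfying (2) and every grid with steps at most $h$, (S) and (E) hold with*

$$\lambda=\ell,\qquad C=\frac{C_q}{1-\rho},\qquad c=\frac{1-\rho}{C_q}.$$

*Moreover, for $a\in\mathbb R^d$ and $t\le t_n$, the posterior variance of $a^\top Y^{(0)}(t)$ after $n$ updates is at most*

$$C_q\,\kappa^2h^2\ell^{2q-2}\int_0^t|e^{L^\top u}a|_2^2\,du. \tag{8}$$

The proof is in Appendix D. The condition on $\ell$ does not restrict the step size, since we may set $\ell=C_qh/(1-\rho)$ for any $h$. This choice gives

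$$\sup_n\|y_n(t_n)-y(t_n)\|\le\frac{C_q'}{(1-\rho)^q}\,h^{q+1}\Big(M_q+\frac{M_{q+1}}\omega\Big),$$

and posterior standard deviations of size $O(\kappa h^q)$. The constant $C_q'$ depends only on $q$. In particular, it is independent of the dimension, the norm, the stiffness and the step ratios.

### 3.5 The cost of a threshold close to one

Apply the integrator just described to a problem in which $N$ does not depend on $y$. Theorem 3 then applies with ratio zero, and the factor $(1-\rho)^{-q}$ above improves to $(1-\rho)^{1-q}$.

To assess this factor, consider any stationary scheme with one evaluation per step,

$$\tilde y_{n+1}=a^\top X_n,\qquad X_{n+1}=\Psi X_n+b\,N(\tilde y_{n+1},t_{n+1}), \tag{9}$$

for the scalar linear part $L=-\omega$. The finite state dimension and the real coefficients $a,b,\Psi$ may depend on $h$, $\omega$ and $\rho$. This form includes explicit exponential Adams methods and EKL filters with steady-state gains. We identify complex scalar problems with problems in the Euclidean plane.

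**Proposition 4 (Accuracy barrier).** *Let $\frac12\le\rho<1$ and $h\omega=2$. Suppose that all trajectories of (9) tend to zero whenever $N=\mu y$ with $\mu\in\mathbb C$ and $|\mu|\le\rho\omega$. Suppose also that, for every forcing $N=e^{i\xi t}$ with $\xi\in\mathbb R$,*

$$\limsup_n|\tilde y_n-y(t_n)|\le E\,h^{q+1}\big(|\xi|^q+|\xi|^{q+1}/\omega\big).$$

*Then $E\ge6^{-q-2}(1-\rho)^{1-q}$.*

The proof is in Appendix E. The power of $1-\rho$ matches that of the two-scale prior. For $q\ge2$, no single scheme (9) with this accuracy is stable for all $\rho<1$.

## 4 Examples

### 4.1 A slightly inaccurate linear part

Split $\dot y=-1.1\,\omega y$ as $L=-\omega$ and $N=-0.1\,\omega y$. The prior contains more than 90% of the decay rate. Since $0.1>\rho_3$, the L-stable integrator with $q=3$ nevertheless diverges for large steps. With $q=2$ it is stable for every step size. The two-scale integrator of Theorem 3 is stable for every $q\ge2$ and every step size.

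### 4.2 Reaction–diffusion in the maximum norm

Discretize $\partial_tu=D\partial_x^2u-\omega u+R(u)$ by second-order central differences, with homogeneous Dirichlet or Neumann conditions. The discrete Laplacian generates a contraction semigroup in the maximum norm. Hence (2) holds with $\rho=\operatorname{Lip}(R)/\omega$ on every spatial mesh. For $\rho<1$, Theorem 3 gives pointwise stability with mesh-independent constants.

## 5 Limitations

**Scope.** We assume a globally Lipschitz nonlinearity, the EKL linearization, a constant diffusion, and exact transition covariances. The quadrature approximation and the Rosenbrock variant of [4] are not covered. Theorem 2 does not decide the boundary case $\rho=\rho_q$, and Proposition 4 concerns stationary schemes only.

**Regularity.** The error bounds involve time derivatives of $g$, which can be large when the solution has an initial layer. The stability bounds need no such derivatives.

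**Choice of the scale.** The scale $\ell$ requires upper bounds for $h$ and $\rho$. We have not optimized $C_q$ or run numerical experiments. The two-scale prior has only once continuously differentiable solution paths, and (8) is a contraction bound that does not establish calibration.

## 6 Conclusion

For every order, the probabilistic exponential integrator has an explicit nonlinear stability threshold on uniform grids. This threshold decreases exponentially with the order, although all the methods are L-stable. The loss is caused by the prior. A small rough component restores stability up to any prescribed ratio below one, on arbitrary grids, while preserving order $q+1$.

# Appendix

## A Proof of Proposition 1: Equivalence for all orders

Put $Z_i=Y^{(i+1)}-LY^{(i)}$ for $i<q$. This invertible change of variables turns (3) into

$$dY^{(0)}=(LY^{(0)}+Z_0)\,dt,\qquad dZ_i=Z_{i+1}\,dt\quad(i<q-1),\qquad dZ_{q-1}=\kappa\,dW.$$

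The terms (5) add $\kappa\ell^{q-1}d\widetilde W$ to $dZ_0$ and cancel in every other $dZ_i$. Thus $Z_0$ is Gaussian with mean $p$ and covariance $\kappa^2K_\ell I_d$, and

$$Y^{(0)}(t)=e^{Lt}y_0+\int_0^te^{L(t-u)}Z_0(u)\,du. \tag{10}$$

The observations (4) are $Z_0(t_k)=N_k$. Their covariance is invertible because the functions $(t_k-\cdot)_+^{q-1}$ are linearly independent on $(0,\infty)$. The conditional mean of $Z_0$ is therefore $s_n$. Taking conditional means in (10) proves (6). ∎

## B Reduction to interpolation estimates

Both theorems follow from three scalar estimates, required for all $n$ and $0\le t\le t_{n+1}$. The first is that, for some integer $J\ge0$ and all $0\le\gamma\le c/\lambda$,

$$\sum_{k>J}|w_{n,k}(t)|e^{\gamma(t-t_k)}\le\Lambda,\qquad \sum_{k}|w_{n,k}(t)|e^{\gamma(t-t_k)}\le C. \tag{I1}$$

The second concerns the initial polynomial:

$$|p-S_np|(t)\le Ce^{-ct/\lambda}\sum_{i<q}\lambda^i|z_i|. \tag{I2}$$

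The third concerns $G=g-p$ under exact initialization:

$$|G-S_nG|(t)\le C\begin{cases}h^2\lambda^{q-2}\big(M_qe^{-c(t_n-t)/\lambda}+\lambda M_{q+1}\big),&t\le t_n,\\ h\lambda^{q-1}M_q,&t\ge t_n.\end{cases} \tag{I3}$$

The operators involved are linear and act identically on all components. Applying linear functionals of norm one therefore transfers (I2) and (I3) to any norm on $\mathbb R^d$, with the same constants. For $n=0$ and $\lambda\ge h$, the estimates follow from Taylor's theorem.

The next lemma is a small-gain argument in the sense of [7].

**Lemma B.1.** *Assume (I1)–(I3), $\rho\le1$, and $\rho\Lambda\le1-\varepsilon$ with $0<\varepsilon\le1$. Then (S) and (E) hold with constants $C'/\varepsilon$ and $c'\varepsilon$, where $C',c'$ depend only on $C,c,J$.*

*Proof.* Let $\gamma$ be either $0$ or $\varepsilon\min(c,\frac12)\min(\omega,1/\lambda)$. Then

$$\frac{\rho\Lambda\omega}{\omega-\gamma}\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\frac\varepsilon2.$$

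Suppose that, for $t\le t_{n+1}$,

$$\Delta_n(t)=r_n(t)+\int_0^te^{L(t-u)}S_nx(u)\,du,$$

where $\|x_k\|\le\rho\omega\|\Delta_{k-1}(t_k)\|$ and $\|r_n(t)\|\le Re^{-\gamma t}$. Set $D_0=0$ and $D_n=\max_{1\le k\le n}e^{\gamma t_k}\|\Delta_{k-1}(t_k)\|$. By (2) and (I1),

$$e^{\gamma t}\|\Delta_n(t)-r_n(t)\|\le\min\big\{2C\rho D_n,\ (1-\varepsilon/2)D_n+2CD_J\big\}.$$

The first bound gives $D_J\le C'R$. The second gives, by induction, $D_n\le2(R+2CD_J)/\varepsilon$ for all $n$. Hence

$$\|\Delta_n(t)-r_n(t)\|\le C'\varepsilon^{-1}\rho R\,e^{-\gamma t}. \tag{11}$$

For (S), take the positive value of $\gamma$, $\Delta_n=\delta y_n$ and $x_k=\delta N_k$. By (6),

$$r_n(t)=e^{Lt}\delta y_0+\int_0^te^{L(t-u)}(\delta p-S_n\delta p)(u)\,du.$$

By (I2), the integral has norm at most $2C\omega^{-1}e^{-\gamma t}\sum_i\lambda^i\|\delta z_i\|$. Now (11) gives (S).

For (E), take $\gamma=0$, $\Delta_n=y_n-y$ and $x_k=N_k-g(t_k)$. Variation of constants gives

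$$r_n(t)=-\int_0^te^{L(t-u)}(G-S_nG)(u)\,du.$$

Integrating (I3) gives $R\le C'h^2\lambda^{q-1}(M_q+M_{q+1}/\omega)$, and (11) gives (E). ∎

## C Proof of Theorem 2: Exact threshold

Rescale time so that $h=1$. The splines below are finite versions of Schoenberg's semi-cardinal splines [18]. Besides the description of the zeros preceding (7), we use two published facts.

- If a symmetric positive definite matrix has bandwidth at most $q$ and spectrum in $[a,b]$, then entry $(j,k)$ of its inverse is bounded by $Cr^{|j-k|}$. Here $C$ and $r<1$ depend only on $q,a,b$ [6].
- Bounded data on $\mathbb Z$ have exactly one bounded $C^{2q-2}$ spline interpolant of degree $2q-1$ with integer knots [17]. In particular, the interpolant $\chi$ of $(\delta_{0j})_j$ is even.

Put $\theta(\zeta)=\prod_j(1+\nu_j\zeta)$, so that

$$\sum_jb_j\zeta^j=\sigma^2\theta(\zeta)\theta(1/\zeta)\qquad\text{for some }\sigma>0. \tag{12}$$

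### C.1 Auxiliary results

**Lemma C.1 (Locality).** *There are $C$ and $r<1$, depending only on $q$, such that $|w_{n,k}(t)|\le Cr^{|t-k|}$ for $0\le t\le n+1$. Moreover, (I2) and (I3) hold with $\lambda=1$.*

*Proof.* Let $\beta$ be the cardinal B-spline of degree $q-1$ supported on $[0,q]$, and put $\beta_k(u)=\beta(k-u)$ for $u\ge0$. Let $f$ have a bounded $q$-th derivative and $f^{(i)}(0)=0$ for $i<q$. Extend such functions, and all data sequences, by zero to nonpositive arguments. With $\nabla$ the backward difference,

$$\nabla^qf(k)=\int_0^\infty\beta_kf^{(q)}.$$

The space $\mathcal S_n$ consists of the $q$-fold integrals, starting from zero, of combinations of $\beta_1,\dots,\beta_n$. Hence

$$(S_nx)^{(q)}=\sum_{k=1}^nc_k\beta_k,\qquad c=\Gamma_n^{-1}\nabla^qx,\qquad \Gamma_n(j,k)=\int_0^\infty\beta_j\beta_k. \tag{13}$$

On $[k-1,k]$, the nonzero B-splines are $\beta_k,\dots,\beta_{k+q-1}$. They are translates of $q$ fixed, linearly independent polynomials. Summing over these intervals shows that the spectrum of the banded matrix $\Gamma_n$ lies in a fixed compact subset of $(0,\infty)$. Its inverse therefore decays exponentially, uniformly in $n$.

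Let $t\in[j,j+1]$ with $j\le n$. A function differs at $t$ from its polynomial interpolant at $j-q+1,\dots,j$ by at most $C$ times the supremum of its $q$-th derivative on $[j-q+1,j+1]$. Together with (13), this gives the bound on $w_{n,k}$.

The same argument gives (I2). The zero-extended data $p(k)$ have vanishing $q$-th differences for $k>q$, and their local polynomial interpolant is $p$ when $j\ge q$.

Applied to $f-S_nf$, the argument gives, after increasing $r<1$,

$$|f-S_nf|(t)\le C\sup_{0\le u\le n+1}r^{|t-u|}|f^{(q)}(u)|. \tag{14}$$

Taking $f=G$ proves the second case of (I3). For the first, choose $F\in\mathcal S_n$ with $F^{(q)}=\sum_{k\le n}g^{(q)}(k)\beta_k$. The B-splines are nonnegative and form a partition of unity. Thus $|(G-F)^{(q)}(u)|$ is at most $qM_{q+1}$ for $u<n-q+1$, and at most $2M_q$ everywhere. Apply (14) to $G-F$ and use $S_nF=F$. ∎

**Lemma C.2 (Limits).**

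1. *For each $i\ge1$, $w_{n-1,n-i}(n)\to\pi_i$ as $n\to\infty$, where $1-\sum_{i\ge1}\pi_i\zeta^i=(1-\zeta)^q/\theta(\zeta)$.*
2. *For $i<q$, the derivatives $w_{n,n}^{(i)}(n)$ converge as $n\to\infty$.*
3. *As $k\to\infty$ and $n-k\to\infty$, $w_{n,k}(k+\cdot)\to\chi$ locally uniformly.*

*Proof.* The linear forms $x_n-S_{n-1}x(n)$ and $c_n$ from (13) both vanish exactly when $S_nx\in\mathcal S_{n-1}$. Comparing their coefficients of $x_n$ gives

$$x_n-S_{n-1}x(n)=\sum_{i=0}^{n-1}v_{n,i}\nabla^qx_{n-i},\qquad v_{n,i}=\frac{\Gamma_n^{-1}(n,n-i)}{\Gamma_n^{-1}(n,n)}.$$

We have $|v_{n,i}|\le Cr^i$, and $\Gamma_n(j,k)=b_{j-k}$ when $\max(j,k)\ge q$. Every subsequential limit $v$ therefore satisfies

$$v_0=1,\qquad\sum_{i\ge0}b_{j-i}v_i=0\quad(j\ge1).$$

The Toeplitz form of $b$ is positive definite, so this system has at most one square-summable solution. By (12), the Taylor coefficients of $1/\theta$ solve it. This proves part 1.

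For $w_{n,n}$ and large $n$, the coefficients in (13) are $c_{n-i}=v_{n,i}/\sum_jb_jv_{n,j}$, which converge. The values of $w_{n,n}$ at the last $q$ nodes are fixed. This proves part 2.

For part 3, the functions are uniformly bounded piecewise polynomials of bounded degree. Every sequence has a locally uniformly convergent subsequence. Its limit is a bounded cardinal spline interpolating $(\delta_{0j})_j$, so it equals $\chi$. ∎

**Lemma C.3 (Signs).** *Let $n\ge1$.*

1. *If $t>0$ is not a node and exactly $j$ of the nodes $1,\dots,n$ lie strictly between $k$ and $t$, then $(-1)^jw_{n,k}(t)\ge0$.*
2. *The function $a_n=\sum_k(-1)^{n-k}w_{n,k}$ is nondecreasing and convex on $[n,\infty)$.*
3. *For $0\le\tau\le1$, $w_{n,n}(n-1+\tau)\ge\tau^q$.*
4. *For $p(t)=t^{q-1}$, $(-1)^n(p-S_np)(n+1)\ge0$.*

*Proof.* For $q=1$ these are immediate properties of piecewise linear interpolation. Let $q\ge2$.

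Say that $F$ *alternates at $j$ points* if it takes nonzero values of alternating sign at some $0<u_1<\dots<u_j$. Let $F$ be continuous and piecewise smooth. If $F(0)=0$, then $F'$ takes the same signs at points of $(u_{i-1},u_i)$, where $u_0=0$. If instead $F$ vanishes on $[n,\infty)$, then $F'$ again alternates at $j$ points.

For $f\in\mathcal S_n$, the derivatives of orders $0,\dots,q-1$ vanish at zero. Those of orders $q,\dots,2q-2$ vanish on $[n,\infty)$. The derivative of order $2q-1$ is constant on each of $n$ intervals and zero afterwards. Consequently:

(∗) None of $f,f',\dots,f^{(q)}$ alternates at $n+1$ points.

(∗∗) If $f$ alternates at $u_1<\dots<u_n$ and $f(u_n)>0$, then $f^{(i)}\ge0$ on $[u_n,\infty)$ for $0\le i\le q$.

For (∗∗), each $f^{(i)}$ already alternates at $n$ points of $(0,u_n]$, with last sign positive. A later negative value would contradict (∗).

*Part 1.* If the sign were wrong, a small perturbation of the zero data would give an element of $\mathcal S_n$ alternating at the $n$ nodes together with $t$. This contradicts (∗).

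*Part 2.* Apply (∗∗) with $u_i=i$.

*Part 3.* On $(n-1,n)$, $w_{n,n}$ is a nonzero, nonnegative polynomial. It is therefore positive at points $t$ arbitrarily close to $n-1$. Perturb its zero data so that it alternates at $1,\dots,n-1,t$. Apply (∗∗) and let the perturbation vanish. We obtain $w_{n,n}^{(i)}\ge0$ on $[n-1,n]$ for $i\le q$.

On this interval, $w_{n,n}^{(q)}(u)$ is a multiple of $(n-u)^{q-1}$. Taylor's formula gives

$$w_{n,n}(n-1+\tau)=\sum_{i=1}^{q-1}d_i\tau^i+d_q\tau^q\int_0^1(1-u)^{q-1}(1-\tau u)^{q-1}du,\qquad d_i\ge0.$$

After division by $\tau^q$, this is nonincreasing on $(0,1]$ and equals one at $\tau=1$.

*Part 4.* The function $f=p-S_np$ is positive just to the right of zero. If the claim failed, adding a small element of $\mathcal S_n$ would make it alternate at $n+2$ points: one near zero, and $1,\dots,n+1$. Its derivatives of orders up to $q-2$ vanish at zero. Hence $f^{(q-1)}$ would alternate at $n+2$ points, and $f^{(q)}$ at $n+1$ points. Since $p^{(q)}=0$, this contradicts (∗). ∎

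**Lemma C.4 (Lebesgue constant).**

$$\lim_{j\to\infty}\ \sup_{n\ge j}\ \sup_{j\le t\le j+1}\ \sum_k|w_{n,k}(t)|=\Lambda_q=\sum_{i\ge1}|\pi_i|.$$

*Proof.* Lemmas C.1–C.3 give

$$\alpha_j:=\sum_k|w_{j,k}(j+1)|=a_j(j+1)\ \longrightarrow\ \sum_i|\pi_i|=\sum_i(-1)^{i-1}\pi_i=\frac{2^q}{\theta(-1)}-1=\Lambda_q.$$

It remains to prove the upper bound. By continuity, we may take $t=j+\tau$ with $0<\tau<1$. For $n=j$, the sum equals $a_j(t)\le\alpha_j$.

For general $n\ge j$, split the sum into

$$P_n=\sum_{k\le j}|w_{n,k}(t)|,\qquad R_n=\sum_{j<k\le n}|w_{n,k}(t)|.$$

Uniqueness of interpolation gives, for $k\le n$,

$$w_{n+1,k}(t)=w_{n,k}(t)-w_{n,k}(n+1)\,w_{n+1,n+1}(t).$$

By Lemma C.3(1), the product on the right has weak sign $(-1)^{j-k}$. Both weights $w_{n,k}(t)$ and $w_{n+1,k}(t)$ have this sign for $k\le j$, and the opposite sign for $k>j$. Thus $P_n$ is nonincreasing in $n$, and $R_n$ is nondecreasing.

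For $n>j$, parts 2 and 3 of Lemma C.3 now give

$$P_n\le P_{j+1}=a_j(t)-\alpha_jw_{j+1,j+1}(t)\le1+(\alpha_j-1)\tau-\alpha_j\tau^q.$$

As $j\to\infty$, the right-hand side converges uniformly to

$$\eta(\tau)=1+(\Lambda_q-1)\tau-\Lambda_q\tau^q.$$

Letting also $n-j\to\infty$ shows that $\sum_{k\le0}|\chi(\tau-k)|\le\eta(\tau)$.

Next, $R_n\le R_{\max(n,2j)}$. By Lemmas C.1 and C.2(3), the latter converges as $j\to\infty$, uniformly in $n$ and $\tau$, to

$$\sum_{k\ge1}|\chi(\tau-k)|=\sum_{k\le0}|\chi(1-\tau-k)|\le\eta(1-\tau).$$

Here we used that $\chi$ is even. Finally, (7) gives $\Lambda_q\ge2^q-1\ge2^{q-1}$, so

$$\eta(\tau)+\eta(1-\tau)\le\Lambda_q+1-2^{1-q}\Lambda_q\le\Lambda_q.\qquad∎$$

### C.2 Stability below the threshold

Let $\rho<\rho_q$, and fix $\Lambda>\Lambda_q$ with $\rho\Lambda<1$. By Lemma C.4, there is $J_0$ such that

$$\sum_k|w_{n,k}(t)|\le(\Lambda+\Lambda_q)/2\qquad(J_0\le t\le n+1).$$

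By Lemma C.1, inserting the factors $e^{\gamma(t-k)}$ changes such sums by $O(\gamma)$ for small $\gamma$, uniformly in $n$ and $t$. The full weighted sums are uniformly bounded. For $t<J_0$, their part with $k>J$ is at most one if $J$ is large enough. This proves (I1). Lemmas C.1 and B.1 now give part 1 of the theorem.

### C.3 Divergence above the threshold

Let $\rho>\rho_q$. Exact initialization gives $z_i=-\rho\omega\,(-(1+\rho)\omega)^iy_0$. By linearity, we may normalize $y_0$ so that $z_{q-1}=\omega$. Let $X_n(\omega)$ be the filtering mean of

$$(Y^{(0)},Z_0/\omega,\dots,Z_{q-1}/\omega).$$

As $\omega\to\infty$, $X_0(\omega)$ converges, and $p/\omega\to p_\infty=t^{q-1}/(q-1)!$.

**The step matrices converge.** Write $X_n(\omega)=\Psi_n(\omega)X_{n-1}(\omega)$. Prediction applies the Taylor shift to $Z/\omega$ and sets

$$\tilde y=e^{-\omega}Y^{(0)}+\sum_{i<q}\Big(\omega\int_0^1e^{-\omega(1-u)}\frac{u^i}{i!}\,du\Big)\frac{Z_i}\omega.$$

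These coefficients tend to $0$ and $1/i!$. The scaled innovation is $-\rho\tilde y$ minus the predicted value of $Z_0/\omega$. By Appendix A, its gains are

$$\omega\int_0^ne^{-\omega(n-u)}w_{n,n}(u)\,du\qquad\text{and}\qquad w_{n,n}^{(i)}(n)\quad(i<q).$$

The piecewise polynomials $w_{n,n}$ are uniformly bounded, and hence uniformly Lipschitz, on $[0,n]$. The first gain is therefore $1+O(1/\omega)$, uniformly in $n$. The others do not depend on $\omega$ and converge by Lemma C.2. Thus $\Psi_n(\omega)\to\Psi_n(\infty)$ uniformly in $n$, and $\Psi_n(\infty)$ converges to a matrix $\Psi$.

**The limiting trajectory grows.** For $\omega=\infty$, put $\xi_n=(-1)^{n-1}\tilde y_n$. Formula (6) and Lemma C.3(1) give

$$\xi_{n+1}=(-1)^n(p_\infty-S_np_\infty)(n+1)+\rho\sum_{k=1}^n|w_{n,k}(n+1)|\,\xi_k.$$

The first term is nonnegative by Lemma C.3(4). Since $\xi_1>0$ and $\alpha_n\ge1$, all $\xi_n$ are positive. Because $\rho\sum_i|\pi_i|>1$, there are $I$ and $R>1$ such that

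$$\rho\sum_{i=1}^I|w_{n-1,n-i}(n)|R^{-i}\ge1$$

for all large $n$. Induction gives $\xi_n\ge cR^n$ with $c>0$.

**Growth persists for finite $\omega$.** Choose $R'\in(1,R)$ different from the modulus of every eigenvalue of $\Psi$. Split $X=X^++X^-$ along the spectral subspaces for moduli above and below $R'$. Choose norms in which $\Psi$ expands the first component by a factor greater than $R'$ and has norm less than $R'$ on the second.

Every matrix sufficiently close to $\Psi$ then maps the open cone $|X^+|>|X^-|$ into itself and multiplies $|X^+|$ by at least $R'$ there. Outside the cone, it multiplies $|X^-|$ by at most $R'$. This applies to $\Psi_n(\omega)$ for $n\ge n_0$ and $\omega_0\le\omega\le\infty$.

If $X_n(\infty)$ stayed outside the cone for all $n\ge n_0$, it would be $O(R'^n)$, contradicting $\xi_n\ge cR^n$. It therefore lies in the cone at some index $n_1\ge n_0$. By continuity, so does $X_{n_1}(\omega)$ for all large $\omega$. For these $\omega$, $X_n(\omega)$ grows exponentially.

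**The solution estimates are unbounded.** Put $D_n=1+\max_{k\le n}|\tilde y_k|$. By Lemma C.1, $s_n/\omega$ and its piecewise derivatives are $O(D_n)$ on $[0,n+1]$, uniformly for large $\omega$. Hence

$$|X_n(\omega)|\le CD_n,\qquad y_n(n)=-\rho\tilde y_n+O(D_n/\omega).$$

The first relation shows that $D_n\to\infty$. The second, at indices where $|\tilde y_n|$ reaches a new maximum, proves part 2.

### C.4 Asymptotics of the threshold

For $0<x\le\pi$, Poisson summation gives

$$\sum_jb_je^{ijx}=(2\sin(x/2))^{2q}F(x),\qquad F(x)=\sum_{k\in\mathbb Z}(x+2\pi k)^{-2q}.$$

Both $\log|\theta(e^{ix})|$ and $\log(2\sin(x/2))$ have mean zero on $(0,\pi)$. By (12) and (7),

$$\log\sigma^2=\frac1\pi\int_0^\pi\log F(x)\,dx,\qquad(\Lambda_q+1)^2=\frac{\sigma^2}{F(\pi)}.$$

The function $x^{2q}F(x)$ is at least one and at most its value for $q=1$, which is at most $\pi^2/4$. As $q\to\infty$, it tends to one for $x<\pi$ and to two at $\pi$. Dominated convergence gives $\sigma^2\sim(e/\pi)^{2q}$, while $F(\pi)\sim2\pi^{-2q}$. Thus $\Lambda_q\sim e^q/\sqrt2$, which proves part 3. ∎

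## D Proof of Theorem 3: Stability for any $\rho<1$

Since $K_\ell(\ell t,\ell t')=\ell^{2q-1}K_1(t,t')$, we may rescale time so that $\ell=1$. Constants in this appendix depend only on $q$, and $h\le1$ is sufficiently small in terms of $q$. Put $m=q-1\ge1$ and $T=t_n$, with $n\ge1$.

### D.1 A weighted energy estimate

Define

$$V=\{\varphi\in H^m(-\infty,T):\varphi=0\text{ on }(-\infty,0]\},\qquad\langle v,\varphi\rangle=\int_0^T\big(v\varphi+v^{(m)}\varphi^{(m)}\big).$$

We take Sobolev norms on the half-line $(-\infty,T)$. The standard inequalities

$$\|\varphi\|_{H^m}^2\le C\langle\varphi,\varphi\rangle,\qquad|\varphi^{(i)}(T)|\le C\|\varphi\|_{H^m}\quad(i<m)$$

then have constants independent of $T$. The next lemma uses the exponential weight method of [5].

**Lemma D.1.** *There is $c_0\in(0,1]$ with the following property. Let $\mu>0$ be a function whose logarithm is $c_0$-Lipschitz. Suppose that $v\in V$ satisfies*

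$$\langle v,\varphi\rangle=\sum_{i\le m}\int_0^Tf_i\varphi^{(i)}+\sum_{i<m}\eta_i\varphi^{(i)}(T)\qquad(\varphi\in V),$$

*with $|f_i|\le\mu$ and $|\eta_i|\le\mu(T)$. Then $\|v\|_{H^m(t-1,t)}\le C\mu(t)$ for $0\le t\le T$. In particular, $|v^{(i)}(t)|\le C\mu(t)$ for $i<m$.*

*Proof.* Fix $t$ and put $w(u)=\operatorname{sech}(2c_0(u-t))$. For $1\le j\le m$,

$$|w^{(j)}|\le Cc_0w,\qquad|(1/w)^{(j)}|\le Cc_0/w.$$

Set $\psi=wv$ and test with $\varphi=w\psi$. Leibniz's rule gives

$$v^{(m)}=(\psi^{(m)}+R_1)/w,\qquad\varphi^{(m)}=w(\psi^{(m)}+R_2),\qquad\|R_i\|_{L^2}\le Cc_0\|\psi\|_{H^m}.$$

For small $c_0$, it follows that $\langle v,\varphi\rangle\ge C^{-1}\|\psi\|_{H^m}^2$.

Since $w(u)\mu(u)\le2\mu(t)e^{-c_0|u-t|}$, the right-hand side of the equation is at most $C\mu(t)\|\psi\|_{H^m}$. Hence $\|\psi\|_{H^m}\le C\mu(t)$. On $(t-1,t)$, the function $1/w$ and its derivatives are bounded, which proves the claim. ∎

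### D.2 An approximate maximum principle

Take arbitrary scalar data $x$, and any $G\in C^q$ with $G^{(i)}(0)=0$ for $i<q$. Split

$$S_nx=\sum_kc_kK_1(\cdot,t_k)=a+b$$

according to the two terms of the kernel. Then

$$a^{(q)}(u)=\sum_kc_k\frac{(t_k-u)_+^m}{m!},\qquad b'(u)=\sum_kc_k\mathbf 1_{u<t_k}.$$

For $\varphi\in V$, Taylor's formula gives

$$\int_0^Ta^{(q)}\varphi^{(m)}=\sum_kc_k\int_0^{t_k}\varphi=\int_0^Tb'\varphi.$$

Put $r=G-S_nx$ and $v=(G-a)'$. Extended by zero, $v$ belongs to $V$, and $r'=v-b'$. The last identity and an integration by parts yield

$$\langle v,\varphi\rangle=r(T)\varphi(T)-\int_0^Tr\varphi'+\int_0^TG^{(q)}\varphi^{(m)}. \tag{15}$$

The interior grid points do not appear in (15). This is why no condition on step ratios is needed.

Let $\Pi$ denote piecewise linear interpolation at $t_0,\dots,t_n$. Since $b=\Pi b$ on $[0,T]$, each grid interval $I\subset[0,T]$ satisfies

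$$\sup_I|r-\Pi r|\le\min\big\{h\sup_I|v|,\ h^2\sup_I|v'|\big\}. \tag{16}$$

After $T$, $b$ is constant and $a$ is a polynomial of degree at most $m$. For $T\le t\le T+h$, Taylor's formula gives

$$|r(t)|\le|r(T)|+h\sum_{i<m}|v^{(i)}(T)|+h\sup_{[T,t]}|G^{(q)}|. \tag{17}$$

**Lemma D.2.** *Let $0\le\gamma\le c_0$. If $|r(t_k)|\le De^{-\gamma t_k}$ for $1\le k\le n$ and $|G^{(q)}(t)|\le Me^{-\gamma t}$, then*

$$|r(t)|\le\big((1+Ch)D+ChM\big)e^{-\gamma t}\qquad(0\le t\le T+h).$$

*Proof.* Let $E=\sup_{[0,T]}e^{\gamma t}|r(t)|$, which is finite. By (15) and Lemma D.1,

$$|v^{(i)}(t)|\le C(E+M)e^{-\gamma t}\qquad(i<m).$$

Since $r(0)=0$, (16) gives $E\le e^hD+Ch(E+M)$. For small $h$, we absorb $ChE$ into the left-hand side. This proves the claim on $[0,T]$, and (17) extends it to $T+h$. ∎

### D.3 Stability and convergence

**Estimate (I1).** Take $G=0$ and $x_k=\pm e^{-\gamma t_k}$ in Lemma D.2, with signs matching those of $w_{n,k}(t)$. This gives (I1) with $J=0$ and $\Lambda=1+Ch$.

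**Estimate (I2).** Fix a smooth function $\vartheta$ equal to one near zero and to zero on $[1,\infty)$. Write $p=\vartheta p+G$. Estimate (I1) with $\gamma=c_0$ bounds $\vartheta p-S_n(\vartheta p)$. The function $G$ vanishes near zero, and $G^{(q)}$ is supported in $[0,1]$. Lemma D.2 with $D=0$ and $\gamma=c_0$ therefore bounds $G-S_nG$. Together these prove (I2).

**Estimate (I3).** Let $G=g-p$ and $x_k=G(t_k)$, so that $r$ vanishes at the nodes. Lemma D.2 with $D=\gamma=0$ gives the second case of (I3).

For the first case, assume $M_q>0$, since otherwise $G=0$. Put

$$\mu(t)=M_qe^{-c_0|T-t|}+M_{q+1},\qquad E=\sup_{[0,T]}|r|/\mu.$$

The last term in (15) equals

$$g^{(q)}(T)\varphi^{(m-1)}(T)-\int_0^Tg^{(q+1)}\varphi^{(m-1)}.$$

Lemma D.1 gives $\|v\|_{H^m(t-1,t)}\le C(1+E)\mu(t)$. We claim that

$$|v'(t)|\le C(1+E)\mu(t)\qquad(0<t\le T). \tag{18}$$

For $m\ge2$, this is part of Lemma D.1. For $m=1$, we have $a'''=-b'$ and $a''(T)=0$. The function $F=v'+r$ thus satisfies

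$$F'=v+g''',\qquad F(T)=g''(T).$$

In particular, $|F'|\le C(1+E)\mu$. If $t\ge T-1$, integration from $T$ gives (18). Otherwise, (18) follows from

$$|F(t)|\le\|F\|_{L^2(t,t+1)}+\sup_{(t,t+1)}|F'|.$$

Now (16) and (18) give $E\le Ch^2(1+E)$, and hence $E\le Ch^2$. This is the first case of (I3).

**Conclusion.** In the original time scale, (I1)–(I3) hold with $\lambda=\ell$, $J=0$ and $\Lambda=1+Ch/\ell$. If $C_q$ is large enough, then $\Lambda\le1+(1-\rho)/2$. Lemma B.1 applies with $\varepsilon=(1-\rho)/2$ and proves (S) and (E).

### D.4 The posterior variance

Again let $\ell=1$. For a Gaussian process with kernel $K_1$, the conditional variance of a bounded linear functional is its largest squared value over functions that vanish at the nodes and lie in the unit ball of the reproducing kernel Hilbert space. This is the usual worst-case interpretation of the posterior variance [9].

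Each such function on $[0,T]$ can be written as

$$f=G+\widetilde G,\qquad\|G^{(q)}\|_{L^2}^2+\|\widetilde G'\|_{L^2}^2\le1,$$

with $\widetilde G(0)=0$ and $G^{(i)}(0)=0$ for $i<q$. For $v=G'\in V$, the condition $f(T)=0$ gives

$$\langle v,v\rangle=-\int_0^Tfv'-\int_0^T\widetilde G'v+\|G^{(q)}\|_{L^2}^2.$$

Thus $\|v\|_{H^m}\le C(1+\|f\|_{L^2})$. Poincaré's inequality on each grid interval now yields

$$\|f\|_{L^2}\le h\|f'\|_{L^2}\le Ch(1+\|f\|_{L^2}).$$

Hence $\|f\|_{L^2}\le Ch$, or $Ch\ell^{q-1}$ in the original scale. Apply the Cauchy–Schwarz inequality in (10) and sum over the independent components of $Z_0$. This proves (8). ∎

## E Proof of Proposition 4: Accuracy barrier

Rescale so that $h=1$ and $\omega=2$. The case $\mu=0$ shows that $\Psi$ has spectral radius below one. Thus

$$H(\zeta)=\zeta\,a^\top(I-\zeta\Psi)^{-1}b$$

is analytic near the closed unit disc, and $H(0)=0$. By the stability assumption,

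$$\det\big(I-\zeta(\Psi+\mu ba^\top)\big)=\det(I-\zeta\Psi)\,\big(1-\mu H(\zeta)\big)$$

does not vanish for $|\zeta|\le1$ and $|\mu|\le2\rho$. Hence $|H|\le1/(2\rho)$ on the disc. Schwarz's lemma gives

$$|H(\zeta)|\le\frac{|\zeta|}{2\rho}. \tag{19}$$

For $N=e^{i\xi t}$, the limiting error is $|H(e^{-i\xi})-(2+i\xi)^{-1}|$. By the accuracy assumption, the function

$$F(s)=\frac{H(e^{-s})-(2+s)^{-1}}{s^q(1+s/2)}$$

has a removable singularity at zero and is bounded by $\sqrt2E$ on the imaginary axis. It is analytic in the right half-plane and tends to zero at infinity there. The maximum principle and (19) give, for real $s>0$,

$$\frac1{2+s}-\frac{e^{-s}}{2\rho}\le\sqrt2\,E\,s^q(1+s/2).$$

Choose $s=4\log(1/\rho)$, so that $s\le6(1-\rho)\le3$. Since $(2+s)^{-1}\ge e^{-s/2}/2$, the left-hand side is at least $(\rho^2-\rho^3)/2\ge(1-\rho)/8$. Therefore

$$E\ge\frac{(1-\rho)^{1-q}}{20\sqrt2\cdot6^q}\ge6^{-q-2}(1-\rho)^{1-q}.\qquad∎$$
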